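\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\ESF}{\mathrm{ESF}}
\newcommand{\AESF}{\mathrm{AESF}}

\begin{document}
\title{A short proof by symmetry of the equivalence of the asymptotic expected sensitivity function and the influence function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Zhang's theorem that, for a smooth function of a linear functional, the sensitivity function and its expectation both converge to the influence function. By symmetry, a sample mean in the expectation can be replaced with a single observation, after which ordinary dominated convergence applies.
\end{abstract}

\section{Introduction}
Robust statistics has two classical ways of measuring the effect of one observation: Hampel's influence function for a functional \cite{Hampel}, and Tukey's sensitivity function for an estimator \cite{Tukey}. The second is often used to estimate the first; see, for instance, Cuevas \& Romo (1995) \cite{CuevasRomo}. This requires some smoothness, as Croux (1998) showed that it is inconsistent for the median \cite{Croux}.

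We first recall the definitions. Let $X_1,X_2,\ldots$ be \textit{i.i.d.} with distribution $F$, let $F_n$ be the empirical distribution of the first $n$ observations, and let $\Delta_x$ be the unit mass at $x$. For a functional $R$ with plug-in estimator $R_n=R(F_n)$, the two measures are
\begin{align*}
\IF(x,R,F)&=\lim_{\epsilon\downarrow0}\frac{R[(1-\epsilon)F+\epsilon\Delta_x]-R(F)}{\epsilon},\\
\SF(x,R_n,F_n)&=(n+1)\left[R_{n+1}(X_1,\ldots,X_n,x)-R_n(X_1,\ldots,X_n)\right].
\end{align*}
Zhang (2024) \cite{Zhang} proposed the expected sensitivity function and its asymptotic version,
\[
\ESF(x,R,F,n)=\E\left[\SF(x,R_n,F_n)\right],\qquad
\AESF(x,R,F)=\lim_{n\to\infty}\ESF(x,R,F,n).
\]
Theorem 1 of that paper concerns $R(F)=\phi(\int g\,dF)$, where $g$ is integrable and $\phi'$ is continuous and bounded. It states that \textit{AESF} equals \textit{IF}, and that \textit{SF} converges almost surely to their common value.

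The delicate step is the passage to the limit under the expectation. The proof in \cite{Zhang} applies the Dominated Convergence Theorem to \textit{SF}, but with a majorant that depends on $n$. In fact the sequence need not have any integrable majorant (Example 1 below). The step can be repaired in standard ways, each of which brings in a further result: uniform integrability of sample means, the $L^1$ law of large numbers, or Pratt's extension of dominated convergence to varying majorants \cite{Pratt}. The proof in the arXiv text of \cite{Zhang} is the only earlier one we know of, and our comparisons are with that proof and these repairs.

In this note, we remove the need for any such result. We observe that \textit{SF} has exactly the same expectation as a simpler variable, for which a fixed integrable majorant is evident. The symmetry behind this is classical: it is the one that gives $\E(Y_1\mid Y_1+\cdots+Y_n)=(Y_1+\cdots+Y_n)/n$ for integrable \textit{i.i.d.} variables in Doob's martingale proof of the strong law \cite{Doob}. The theorem, the calculation of \textit{IF}, and the factorization of \textit{SF} into a linear term and a slope are due to Zhang. Our contribution is the use of symmetry to take the limit of \textit{ESF}.

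Section 2 describes the replacement, gives two examples and states the theorem. Section 3 applies the same argument to several linear functionals, and Section 4 compares the proofs. The complete proof is in the Appendix and uses none of the examples.

\section{A one-observation formula}
In this section, we fix $x$ and consider $R(F)=\phi(\int g\,dF)$, where $\int|g|\,dF<\infty$ and $\phi$ is continuously differentiable.

\subsection{Definition and elementary examples}
Write
\[
\mu=\int g\,dF,\qquad \mu_n=\frac1n\sum_{i=1}^n g(X_i),\qquad h_n=\frac{g(x)-\mu_n}{n+1}.
\]
Adding $x$ to the sample moves the mean from $\mu_n$ to $\mu_n+h_n$. The average slope of $\phi$ along this move is
\[
D_n=\int_0^1\phi'(\mu_n+uh_n)\,du,
\]
and $\SF(x,R_n,F_n)=[g(x)-\mu_n]D_n$. For bounded $\phi'$, we shall see that
\[
\ESF(x,R,F,n)=\E\left\{[g(x)-g(X_1)]D_n\right\}.
\]
The first example shows what is gained by replacing $\mu_n$ with $g(X_1)$, and the second shows the role of the bound on $\phi'$.

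\subsubsection*{Example 1: Mean of a heavy-tailed distribution}
Let $F$ have density proportional to $(t\log t)^{-2}$ on $[e,\infty)$, so that $\E X_1<\infty$ and $\E(X_1\log X_1)=\infty$. Take $g(t)=t$, $\phi(z)=z$ and $x=0$. Then $D_n=1$ and $\SF(0,R_n,F_n)=-\mu_n$. By a theorem of Burkholder (1962) \cite{Burkholder}, the sample means of nonnegative \textit{i.i.d.} variables have an integrable supremum if and only if $\E(X_1\log^+X_1)<\infty$. Hence
\[
\E\Big[\sup_n|\SF(0,R_n,F_n)|\Big]=\infty,
\]
and no integrable variable dominates the sensitivity functions. In contrast, $[g(x)-g(X_1)]D_n$ is the integrable variable $-X_1$ for every $n$.

\subsubsection*{Example 2: Squared mean}
Keep $F$, $g$ and $x$ as above, and take $\phi(z)=z^2$. Then
\[
\SF(0,R_n,F_n)=-\frac{2n+1}{n+1}\,\mu_n^2\xrightarrow{a.s.}-2\mu^2=\IF(0,R,F).
\]
However, $\mu_n\ge X_1/n$ and $\E X_1^2=\infty$, so $\ESF(0,R,F,n)=-\infty$ for every $n$. The boundedness of $\phi'$ therefore cannot simply be omitted from the theorem.

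\subsection{Equivalence of \textit{AESF}, \textit{SF} and \textit{IF}}
We now state Zhang's theorem, with its hypotheses and conclusions unchanged (see the Appendix for the new proof).

\begin{Thm}[Zhang \cite{Zhang}]
Let $g$ be a real measurable function with $\int|g|\,dF<\infty$, and let $\phi:\mathbb{R}\to\mathbb{R}$ have a continuous and bounded derivative. Put $R(F)=\phi(\int g\,dF)$, $R_n=R(F_n)$ and $\mu=\int g\,dF$. Then for every $x$, the limits defining $\AESF$ and $\IF$ exist, and
\[
\SF(x,R_n,F_n)\xrightarrow{a.s.}\AESF(x,R,F)=\IF(x,R,F)=[g(x)-\mu]\,\phi'(\mu).
\]
\end{Thm}

Beyond calculus, the proof uses two textbook results \cite{Durrett}, once each.
\begin{itemize}
\item Strong Law of Large Numbers (SLLN): the sample means of integrable \textit{i.i.d.} variables converge almost surely to their common expectation.
\item Dominated Convergence Theorem: if $W_n\to W$ almost surely and $|W_n|\le V$ for all $n$, where $\E V<\infty$, then $\E W_n\to\E W$.
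\end{itemize}
Both are also invoked in \cite{Zhang}. Any proof must use or reprove the SLLN, since it is the case $\phi(z)=z$ of the theorem.

\section{Application to functions of several linear functionals}
Corollary 1 of \cite{Zhang} treats sums $\sum_{l=1}^L a_l\phi_l(\int g_l\,dF)$, and follows from Theorem 1 by linearity. Our proof never divides by the increment $h_n$, so it also works when that increment is a vector. The additive form is then unnecessary.

\begin{Thm}
Let $g=(g_1,\ldots,g_L)$ have $F$-integrable components, and let $\phi:\mathbb{R}^L\to\mathbb{R}$ have a continuous and bounded gradient. Put $R(F)=\phi(\int g\,dF)$, $R_n=R(F_n)$ and $\mu=\int g\,dF$. Then for every $x$,
\[
\SF(x,R_n,F_n)\xrightarrow{a.s.}\AESF(x,R,F)=\IF(x,R,F)=[g(x)-\mu]\cdot\nabla\phi(\mu).
\]
\end{Thm}

To prove this, read $\phi'$ in the Appendix as $\nabla\phi$, products of two vectors as inner products, and absolute values of vectors as Euclidean norms. The majorant in the dominated convergence step follows from the Cauchy--Schwarz inequality, and every other line is unchanged. Zhang's corollary is the case $\phi(z)=\sum_{l=1}^L a_l\phi_l(z_l)$.

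\section{Discussion and conclusions}
We have proved Zhang's theorem at full strength, with two simplifications. The smaller one is the standard integral form of the slope. It replaces the difference quotient in \cite{Zhang}, which is undefined when $\mu_n=g(x)$, and it reduces the accompanying estimates to the continuity of $\phi'$ at $\mu$.

The main one concerns the expectation. With $M=\sup|\phi'|$, the argument in \cite{Zhang} starts from the bound $|\SF|\le M|g(x)-\mu_n|$. To complete it, one must control the tails of all the sample means together, by proving their uniform integrability or $L^1$ convergence, or by using a convergence theorem with varying majorants. Our proof uses an exact identity in place of that control. After the identity, the only unbounded factor is $g(x)-g(X_1)$, which does not depend on $n$, and the only factor that depends on $n$ is bounded by $M$. No truncation, uniform integrability or conditional expectation enters the argument.

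The conditions of Theorems 1 and 2 are only sufficient. The question raised in \cite{Zhang} of necessary and sufficient conditions for general functionals is not addressed here.

\section*{Appendix: Proof of Theorem 1}
\begin{proof}
Put $a=g(x)$, $Y_i=g(X_i)$, $\mu_n=\frac1n\sum_{i=1}^nY_i$ and $M=\sup|\phi'|$. Since $R[(1-\epsilon)F+\epsilon\Delta_x]=\phi(\mu+\epsilon(a-\mu))$, the chain rule gives $\IF(x,R,F)=(a-\mu)\phi'(\mu)$.

Adding $x$ to the sample changes $\mu_n$ by $h_n=(a-\mu_n)/(n+1)$. By the fundamental theorem of calculus,
\[
\SF(x,R_n,F_n)=(n+1)[\phi(\mu_n+h_n)-\phi(\mu_n)]=(a-\mu_n)D_n,
\qquad D_n=\int_0^1\phi'(\mu_n+uh_n)\,du.
\]
By the SLLN, almost surely $\mu_n\to\mu$, hence $h_n\to0$, and hence $D_n\to\phi'(\mu)$ by the continuity of $\phi'$. Thus $\SF(x,R_n,F_n)\to(a-\mu)\phi'(\mu)$ almost surely.

Finally, $D_n$ is a continuous function of $\mu_n$, and $|D_n|\le M$. For $i\le n$, exchanging $Y_1$ and $Y_i$ changes neither $D_n$ nor the joint law of $(Y_1,\ldots,Y_n)$, so $\E[(a-Y_i)D_n]$ is finite and does not depend on $i$. Therefore
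\begin{align*}
\ESF(x,R,F,n)&=\frac1n\sum_{i=1}^n\E[(a-Y_i)D_n]=\E[(a-Y_1)D_n]\\
&\longrightarrow\E[(a-Y_1)\phi'(\mu)]=(a-\mu)\phi'(\mu),
\end{align*}
by dominated convergence with the integrable majorant $M|a-Y_1|$.
\end{proof}

\end{document}
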